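\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathcal R}
\renewcommand{\P}{\mathcal P}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Lower Bounds for Local Multilevel Preconditioners]
{Iteration Lower Bounds for Local Multilevel Preconditioners with Jump Coefficients on Three-Dimensional Bisection Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
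We study the worst-case number of conjugate gradient steps for local BPX and V-cycle preconditioners on tetrahedral bisection grids, when the initial grid resolves the coefficient jumps. For $N$ bisections, $L$ generations and $m_0$ floating subdomains, we improve the known bound $O(L^2)$ on the effective condition number to $O(\log^2N)$. Hence $O(X)$ steps reduce the energy error by a factor $\varepsilon$, where $X=(m_0L+|\log\varepsilon|)\log N$. Our main result is a lower bound for an explicit arrangement of cubes with jump at least $2^{L/3}$. If $N\le2^{L/3}$ is large, $L$ is large in terms of $m_0$, and $X$ is at most a small power of $N$, then some grid with at most $N$ bisections and $L$ generations requires $cX/\log X$ steps. It requires $cX$ steps if the local solvers may be damped by bounded factors. In particular, with exact local solvers, halving the error can take $c\,m_0L^2/\log L$ steps, although the effective condition number is $O(L^2)$. The proof uses local refinement to place eigenvalues near prescribed points.
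\end{abstract}

\maketitle

\section{Introduction}

This article asks how many steps the preconditioned conjugate gradient (PCG) method needs when a local multilevel preconditioner is applied to
\begin{equation}\label{eq:model}
-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad a\,\partial_nu=0\ \text{ on }\partial\Omega\setminus\Gamma_D .
\end{equation}
Here $\Omega\subset\mathbb R^3$ is a Lipschitz polyhedron, and $a$ is a positive constant on each of finitely many connected subdomains $\Omega_i$. An initial triangulation $\T_0$ resolves the subdomains and $\Gamma_D$. The problem is discretized by linear elements on a conforming grid obtained from $\T_0$ by bisection, with $N$ new vertices and $L\eqsim|\log h_{\min}|$ generations.

Multilevel methods such as BPX \cite{BPX} are robust for quasi-monotone coefficients \cite{DSW}, but not for general ones. Oswald \cite{Oswald} determined the worst-case condition numbers of BPX on uniform grids, and in three dimensions they grow exponentially with the number of levels. Xu and Zhu \cite{XZ}, using the estimates of \cite{BX}, showed that at most $m_0$ eigenvalues cause this growth, where $m_0$ is the number of subdomains without a Dirichlet face. Chen, Holst, Xu and Zhu \cite{CHXZ} carried this theory over to bisection grids, with smoothing at three vertices per bisection. For their BPX and V-cycle preconditioners the condition number is $O(2^L)$, and it is $O(L^2)$ after $m_0$ eigenvalues are discarded. The number $k(\varepsilon)$ of steps that reduces the energy error by a factor $\varepsilon\le1/2$ therefore satisfies
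\begin{equation}\label{eq:known}
k(\varepsilon)\lesssim L\,\big(m_0L+|\log\varepsilon|\big).
\end{equation}
Results of the same type are known for other local smoothers \cite{CXZ}, discontinuous Galerkin methods \cite{AHZZ} and reaction-diffusion problems \cite{KXZ}.

Estimate \eqref{eq:known} is usually summarized by its asymptotic rate of $O(L)$ steps per digit. Yet for a fixed tolerance and $m_0\ge1$, its leading term is $m_0L^2$, the price of the few small eigenvalues. This term comes from one particular residual polynomial \cite{AL}, and bounds of that kind need not describe the actual iteration \cite{GS}. Examples with large condition numbers do not decide whether the price is really paid. Neither would two-sided estimates of every eigenvalue up to a constant. If the eigenvalues in $[cL^{-2},C]$ were rounded to powers of two, such estimates would survive, and PCG would terminate after $m_0+O(\log L)$ steps. A lower bound needs much finer information. Such information is available for preconditioning by the Laplacian \cite{GMNS}, but we know of none for the present preconditioners.

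We show that one factor in \eqref{eq:known} can be improved, and that the resulting bound is essentially sharp. On every three-dimensional bisection grid,
\begin{equation}\label{eq:new}
k(\varepsilon)\lesssim \log(2+N)\,\big(m_0L+|\log\varepsilon|\big);
\end{equation}
see Theorem~\ref{th:upper}. For a fixed $\T_0$ one always has $\log(2+N)\lesssim L$, while $L\eqsim N$ for refinement towards a point. The main result, Theorem~\ref{th:main}, gives grids and initial errors that attain the right side $X$ of \eqref{eq:new} up to a factor $\log X$. It holds for both preconditioners with exact local solvers, and its constant is independent of $m_0$. If the local solvers may be damped, the factor $\log X$ disappears. For BPX, damping factors in $[1/2,1]$ suffice, and such smoothers belong to the class treated in \cite{CHXZ}. The lower bounds assume a jump of at least $2^{L/3}$, a large $N\le 2^{L/3}$, an $L$ that is large in terms of $m_0$, and $X\le N^{\gamma_0}$ for a small constant $\gamma_0$. Here $N$ and $L$ are upper limits for the size and depth of the grid.

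The proof treats the grid as a design parameter. Suppose that two regions with large coefficient share an edge. Refining along a short piece of this edge creates a small eigenvalue. A grid with such an eigenvalue must have many bisections that can be undone, and undoing a suitable one raises the eigenvalue only slightly. The eigenvalue can thus be steered close to a prescribed value. We do this in many places along the edge and show that the places hardly interact. The spectrum then fills an interval more finely than a polynomial of the relevant degree can detect. Prescribing eigenvalues through weakly coupled pieces is an idea from spectral geometry \cite{CdV}. Here the domain and the coefficient stay fixed, and only the grid varies.

Section~\ref{sec:pre} collects facts about PCG. Section~\ref{sec:grids} treats bisection grids and proves the stable decomposition. Section~\ref{sec:prec} proves \eqref{eq:new} and compares the preconditioners on different grids. Section~\ref{sec:ex} constructs the grids, and Section~\ref{sec:main} derives the lower bounds.

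We write $x\lesssim y$ for $x\le Cy$, and $x\eqsim y$ for $x\lesssim y\lesssim x$. Unless stated otherwise, $C$ depends only on the shape regularity and on the element sizes of $\T_0$. In Sections~\ref{sec:ex} and~\ref{sec:main} these constants are absolute. Arithmetic is exact throughout.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Problem}
We assume that $\Gamma_D$ contains at least one face of $\T_0$, and set
\[
A(u,v)=\int_\Omega a\nabla u\cdot\nabla v,\quad \|v\|_A^2=A(v,v),\quad
\|v\|_{0,a}^2=\int_\Omega av^2,\quad \|v\|_{1,a}^2=\|v\|_A^2+\|v\|_{0,a}^2 .
\]
Let $\V=\V(\T)$ be the continuous piecewise linear functions on $\T$ that vanish on $\Gamma_D$. A subdomain is \emph{floating} if it has no face on $\Gamma_D$, and $m_0$ is the number of these. The Poincar\'e and Friedrichs inequalities give a constant $C_P$, independent of $a$, such that
\begin{equation}\label{eq:CP}
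\|v\|_{0,a}\le C_P\|v\|_A\quad\text{if $v$ has mean zero on each floating subdomain.}
\end{equation}

\subsection{Preconditioned Conjugate Gradient Method}
For a symmetric positive definite preconditioner $B$, let $\lambda_1\le\lambda_2\le\cdots\le\lambda_{\max}$ be the eigenvalues of $T=BA$. Put $\kappa=\lambda_{\max}/\lambda_1$, and let $\kappa_m=\lambda_{\max}/\lambda_{m+1}$ be the $m$th effective condition number. For $0<\varepsilon\le1/2$, let $k(\varepsilon)$ be the least $k$ such that the PCG errors satisfy $\|e_k\|_A\le\varepsilon\|e_0\|_A$ for every initial error $e_0$. Greenbaum \cite{Greenbaum} proved that
\begin{equation}\label{eq:minmax}
\max_{e_0\ne0}\frac{\|e_k\|_A}{\|e_0\|_A}=\min_{\deg p\le k,\ p(0)=1}\ \max_j|p(\lambda_j)| .
\end{equation}
Multiplying a Chebyshev polynomial by $\prod_{j\le m}(1-x/\lambda_j)$ gives the bound of \cite{AL},
\begin{equation}\label{eq:AL}
k(\varepsilon)\le m+\Big\lceil\tfrac12\sqrt{\kappa_m}\,\big(\log(2/\varepsilon)+m\log\kappa\big)\Big\rceil .
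\end{equation}
The next lemma is a converse for spectra that are dense enough in an interval.

\begin{lemma}\label{lm:poly}
Let $k=k(\varepsilon)$ and $0<4\alpha\le\beta$. Suppose that every point of $[\alpha,\beta]$ is within $\xi\le\beta/(24k^2)$ of an eigenvalue. Then $3k\sqrt{\alpha/\beta}\ge\frac12|\log\varepsilon|$. If, for some $m\ge1$, also $\lambda_{j+1}\ge4k\lambda_j$ for $j<m$ and $\alpha\ge4k\lambda_m$, then
\[
3k\sqrt{\alpha/\beta}\ \ge\ \tfrac12|\log\varepsilon|+m\log\frac{\alpha}{4k\lambda_m}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:minmax}, some $p(x)=\prod_i(1-x/\zeta_i)$ of degree at most $k$ satisfies $|p|\le\varepsilon$ on the spectrum. Replacing $\zeta_i$ by $|\zeta_i|$ does not increase $|p(x)|$ for $x>0$, so we may take the roots positive. Let $\|\cdot\|$ be the maximum norm on $[\alpha,\beta]$. Every point of this interval is within $2\xi$ of an eigenvalue inside the interval. Markov's inequality gives
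\[
\|p\|\le\varepsilon+2\xi\,\frac{2k^2}{\beta-\alpha}\,\|p\|\le\varepsilon+\tfrac29\|p\|,
\qquad\text{so}\qquad\|p\|\le\tfrac97\varepsilon\le\varepsilon^{1/2}.
\]
By the extremal property of Chebyshev polynomials, any $q$ of degree at most $k$ with $q(0)=1$ satisfies
\begin{equation}\label{eq:cheb}
\|q\|\ge\Big(\frac{1-\sqrt{\alpha/\beta}}{1+\sqrt{\alpha/\beta}}\Big)^k\ge e^{-3k\sqrt{\alpha/\beta}} .
\end{equation}
The choice $q=p$ proves the first claim.

For $j\le m$, the polynomial $p$ has a root $\zeta_j$ in $(\lambda_j/2,2k\lambda_j]$. Otherwise each factor of $p(\lambda_j)$ would have modulus greater than $1-1/(2k)$, and $|p(\lambda_j)|>1/2$. These $m$ intervals are disjoint, and $|1-x/\zeta_j|\ge\alpha/(4k\lambda_m)$ for $x\ge\alpha$. Now apply \eqref{eq:cheb} to $q=p/\prod_{j\le m}(1-x/\zeta_j)$.
\end{proof}

\section{Bisection Grids and Space Decomposition}\label{sec:grids}

\subsection{Compatible Bisections}
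We use the framework of \cite{CNX,CHXZ} and its two assumptions: the descendants of the elements of $\T_0$ are uniformly shape regular, and the uniform refinements $\overline\T_g$, $g\ge0$, are conforming. The elements of $\T_0$ have diameter $\eqsim1$. An element of $\overline\T_g$ has \emph{generation} $g$ and diameter comparable to
\[
h_g:=2^{-g/3}.
\]
A vertex $p$ has generation $g_p=g\ge1$ if it first appears in $\overline\T_g$. It is then the midpoint of an edge $[p_l,p_r]$, which is the refinement edge of all elements of $\overline\T_{g-1}$ that contain it. Their union is denoted by $\omega_p$. Bisecting all of them is the \emph{compatible bisection} at $p$. We abbreviate $h_p=h_{g_p}$ and $h_\tau=h_{g_\tau}$.

Call $q$ a \emph{predecessor} of $p$ if $g_q=g_p-1\ge1$ and the interiors of $\omega_q$ and $\omega_p$ meet. A finite set $\P$ of vertices of positive generation is \emph{admissible} if it contains the predecessors of its members. List such a set as $p_1,\dots,p_N$, with predecessors first. The bisections can then be performed in this order, and they give conforming grids $\T_1,\dots,\T_N=:\T(\P)$. Conversely, every conforming bisection grid is obtained from a sequence of compatible bisections, each acting on elements of a single generation \cite{CNX}, so it has this form.

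Let $p(\tau)$ be the midpoint of the refinement edge of $\tau$, and let $\hat\tau$ be the father of $\tau$. Then
\begin{equation}\label{eq:member}
\tau\in\T(\P)\iff p(\tau)\notin\P\ \text{ and }\ \big(g_\tau=0\ \text{ or }\ p(\hat\tau)\in\P\big).
\end{equation}
Touching elements of a conforming grid have comparable diameters. So the piecewise linear interpolant of the local mesh size has bounded gradient, and for convex $\Omega$
\begin{equation}\label{eq:grading}
h_\tau\lesssim h_{\tau'}+\dist(\tau,\tau')\qquad(\tau,\tau'\in\T(\P)).
\end{equation}

Unions of admissible sets are admissible. For a compact set $Y$ put
\[
\P(Y,\ell)=\{p:\ 1\le g_p\le\ell,\ \dist(p,Y)\le C_*h_p\}.
\]
A predecessor $q$ of $p$ satisfies $|q-p|\le Ch_q$ and $h_p=2^{-1/3}h_q$. Hence this set is admissible if the fixed constant $C_*$ is large enough. For large $C_*$, \eqref{eq:member} also shows that if $\P\supset\P(Y,\ell)$, then the elements of $\T(\P)$ that meet $Y$ have generation at least $\ell$.

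The \emph{width} of $\P$ is
\[
w(\P)=\max_g\#\{p\in\P:\ g_p=g\}\le N .
\]
A \emph{leaf} of $\P$ is a member that is not a predecessor of any member. If $p$ is a leaf, then $\P\setminus\{p\}$ is admissible. The patches $\omega_p$ of different leaves have disjoint interiors, since $p$ is the newest vertex of each element of $\T(\P)$ in $\omega_p$. For admissible sets $\P'\subset\P$ we have
\begin{equation}\label{eq:leaves}
w(\P)\le w(\P')+C\,\#\{\text{leaves of $\P$ outside }\P'\}.
\end{equation}
Indeed, each $q\in\P\setminus\P'$ is reached through a chain of predecessors from a leaf $p\notin\P'$. Then $|q-p|\lesssim h_q$, and only $O(1)$ vertices of each generation are that close to a given $p$.

\subsection{Space Decomposition}
Let $\phi_{i,q}$ be the nodal function of $\T_i$ at $q$. The decomposition of \cite{CHXZ} is
\begin{equation}\label{eq:dec}
\V=\V_0+\sum_{i=1}^N\V_i+\sum_q\operatorname{span}\{\phi_{N,q}\}.
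\end{equation}
Here $\V_0=\V(\T_0)$, and $\V_i$ is spanned by the functions $\phi_{i,q}$ at $p_i$ and at the two end points of the bisected edge. Nodal functions at Dirichlet vertices are always omitted.

To compare different grids, we index the subspaces in a way that does not refer to a grid. The space $\V_0$ has the \emph{label} $0$. A three-point space $\V_i$ is labelled by its type, the vertex $p_i$, and the set of elements of $\T_i$ that contain one of its three points. A one-dimensional space is labelled by its type, the vertex $q$, and the set of elements of $\T_N$ that contain $q$. A label $\mu\ne0$ thus determines a vertex $x_\mu$, a set of elements $\R_\mu$ and a space $\V_\mu$. Let $g_\mu$ be the largest generation in $\R_\mu$, let $g_0=0$, and put $h_\mu=h_{g_\mu}$.

Let $\U$ be the finite set of all labels that occur for grids with at most $L$ generations, and let $\I\subset\U$ be those occurring in \eqref{eq:dec}. No constant below depends on $L$. We have $\V_\mu\subset\V(\overline\T_{g_\mu})$. By shape regularity, an element of $\overline\T_g$ meets the supports of only $O(1)$ spaces $\V_\mu$ with $\mu\in\U$ and $g_\mu=g$. For $\mu\ne0$, a function in $\V_\mu$ vanishes at some vertex of each $\tau\in\R_\mu$, so
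\begin{equation}\label{eq:fried}
\|v\|_{L^2(\tau)}\eqsim h_\mu|v|_{H^1(\tau)}\qquad(v\in\V_\mu,\ \tau\in\R_\mu).
\end{equation}

The upper bounds allow any order of the bisections. In the constructions we order the vertices by increasing generation, and lexicographically within a generation. Then $\I=\I(\P)$ depends only on $\P$, and it does so locally.

\begin{lemma}\label{lm:local}
Whether a label $\mu\ne0$ belongs to $\I(\P)$ depends only on which of $O(1)$ vertices $q$ belong to $\P$. These vertices satisfy $h_q\eqsim h_\mu$ and $|q-x_\mu|\lesssim h_\mu$.
\end{lemma}

\begin{proof}
A one-dimensional label occurs if and only if $\R_\mu\subset\T(\P)$. A three-point label occurs if and only if $x_\mu\in\P$ and $\R_\mu\subset\T(\{q\in\P:q\le x_\mu\})$. Now use \eqref{eq:member}.
\end{proof}

\subsection{Stable Decomposition}
Define the multilevel norm by
\[
\tn{v}^2=\min\Big\{\sum_{\mu\in\I}\|v_\mu\|_A^2:\ v=\sum_{\mu\in\I}v_\mu,\ v_\mu\in\V_\mu\Big\}.
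\]
Part (a) of the next lemma is the classical $L^2$ case of an inequality of Dorronsoro \cite{Dor}. Part (b) takes the place of the discrete edge inequality of \cite{BX}.

\begin{lemma}\label{lm:LP}
For each $g\ge0$ let $\mathscr B_g$ be a family of balls of radius $Ch_g$ with bounded overlap, and let $f\in H^1(\mathbb R^3)$.
\begin{enumerate}
\item[(a)] $\displaystyle\sum_g\sum_{B\in\mathscr B_g}h_g^{-2}\inf_{\ell\ \mathrm{affine}}\|f-\ell\|_{L^2(B)}^2\lesssim\|f\|_{H^1}^2$.
\item[(b)] If all centres lie on one line and $\#\mathscr B_g\le w$ for every $g$, then
\[
\sum_g\sum_{B\in\mathscr B_g}h_g^{-2}\|f\|_{L^2(B)}^2\lesssim\log^2(2+w)\,\|f\|_{H^1}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=\sum_{j\ge0}f_j$, where $f_0$ contains the frequencies of modulus at most $1$, and $f_j$ those of modulus in $(h_{j-1}^{-1},h_j^{-1}]$. The numbers $b_j=h_j^{-1}\|f_j\|_{L^2}$ satisfy $\sum b_j^2\lesssim\|f\|_{H^1}^2$. In either part, let $E_g(f)$ be the square root of the inner sum. It is a seminorm, and $E_g(f_j)\lesssim(h_j/h_g)b_j$ for $j\ge g$.

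Let $j<g$. In (a), the Bramble--Hilbert lemma gives $E_g(f_j)\lesssim h_g\|\nabla^2f_j\|_{L^2}\lesssim(h_g/h_j)b_j$. In (b) we use Bernstein's inequality twice. In two variables, it bounds the $L^2$ norm of $f_j$ on any line by $Cb_j$. The balls lie in a tube of cross-section $O(h_g^2)$, so $E_g(f_j)\lesssim b_j$. In three variables, it gives $\|f_j\|_{L^\infty}\lesssim h_j^{-1/2}b_j$, so $E_g(f_j)\lesssim(wh_g/h_j)^{1/2}b_j$. Finally,
\[
\sum_{i\ge1}\min\{1,(wh_i)^{1/2}\}\lesssim\log(2+w).
\]
Both claims now follow from Young's inequality for sequences.
\end{proof}

\begin{theorem}[Stable Decomposition]\label{th:stable}
For every admissible $\P$ and every $v\in\V(\T(\P))$,
\[
\tn v\lesssim\log(2+w(\P))\,\|v\|_{1,a}.
\]
\end{theorem}

\begin{proof}
We use a quasi-interpolation of Scott--Zhang type \cite{SZ} that averages where the coefficient is largest, as is customary for jump coefficients (cf.\ \cite{DSW}). For a vertex $q$ of $\T_i$, choose an element $\tau_{i,q}\in\T_i$ containing $q$ whose coefficient, denoted by $a_q$, is maximal. Keep the choice as long as the elements around $q$ do not change. Let $\pi_{i,q}v$ be the value at $q$ of the $L^2(\tau_{i,q})$ projection of $v$ onto affine functions, and put $\pi_{i,q}v=0$ at Dirichlet vertices. Set $\Pi_iv=\sum_q(\pi_{i,q}v)\phi_{i,q}$. Then $\Pi_Nv=v$, $\|\Pi_0v\|_A\lesssim\|v\|_{0,a}$, and
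\[
\Pi_iv-\Pi_{i-1}v=\sum_qc_{i,q}\phi_{i,q},
\]
where $q$ runs over the free vertices of $\T_i$ in $\omega_{p_i}$. With $p=p_i$, the coefficients are
\[
c_{i,p}=\pi_{i,p}v-\tfrac12(\pi_{i-1,p_l}v+\pi_{i-1,p_r}v),\qquad c_{i,q}=\pi_{i,q}v-\pi_{i-1,q}v\quad(q\ne p).
\]

A bisection alters only the nodal functions at its three points. Hence $\phi_{i,q}\in\V_j$, where $j\le i$ is the last bisection with $q$ among its three points, or $j=0$ if there is none. A given function $\phi$ appears in the sums above for $O(1)$ indices $i$, because then $p_i\in\supp\phi$ and $h_{p_i}\eqsim\operatorname{diam}\supp\phi$. The nodal functions of $\T_0$ have bounded overlap. Therefore
\begin{equation}\label{eq:coef}
\tn v^2\lesssim\|v\|_{0,a}^2+\sum_{i,q}a_qh_{p_i}c_{i,q}^2 .
\end{equation}

Fix a pair $(i,q)$, and let $K\in\T_0$ contain $\tau_{i,q}$, so that $a|_K=a_q$. The points of evaluation in $c_{i,q}$ all lie in $K$. The elements used in $c_{i,q}$ thus have coefficient at least $a_q$, and they have diameter $\eqsim h_{p_i}$. Call the pair \emph{regular} if the points of evaluation lie in the union of the interior of $K$ and the relative interior of one face $F$.

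For regular pairs we define a set $U$ that depends only on $K$ and $F$. If $K$ has a neighbour $K'\in\T_0$ across $F$ with $a|_{K'}\ge a|_K$, let $U=K\cup K'$. If $F\subset\Gamma_D$, let $U$ be the union of $K$ and its mirror image in $F$, and continue $v|_K$ by zero to that image. Otherwise let $U=K$. Extend $v|_U$ to $f\in H^1(\mathbb R^3)$ with $\|f\|_{H^1}\lesssim\|v\|_{H^1(U)}$. A zero Dirichlet value can be written as the value of the projection of $f$ on a mirror element. So $c_{i,q}$ is a linear functional of $f$ that vanishes on affine functions, and
\[
h_{p_i}c_{i,q}^2\lesssim h_{p_i}^{-2}\inf_{\ell\ \mathrm{affine}}\|f-\ell\|^2_{L^2(B(p_i,Ch_{p_i}))}.
\]
Apply Lemma~\ref{lm:LP}(a), multiply by $a|_K$, and sum over $K$ and $F$. The regular pairs contribute at most $C\|v\|_{1,a}^2$ to \eqref{eq:coef}.

If a pair is not regular, then $p_i$ is within $Ch_{p_i}$ of an edge of $K$. We use
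\[
a_qh_{p_i}c_{i,q}^2\lesssim h_{p_i}^{-2}\sum_\tau a|_\tau\,\|v\|_{L^2(\tau)}^2,
\]
with at most three elements $\tau$. Collect the terms in which $\tau$ lies in a given $K''\in\T_0$. They belong to $O(1)$ edges of $\T_0$. For each edge and each generation $g$, their elements lie in $O(w(\P))$ balls of radius $Ch_g$ centred on the edge, with bounded overlap. Lemma~\ref{lm:LP}(b), applied to an extension of $v|_{K''}$, bounds these terms by $C\log^2(2+w(\P))\,a|_{K''}\|v\|_{H^1(K'')}^2$. Summing over $K''$ completes the proof.
\end{proof}

\subsection{Strengthened Cauchy--Schwarz Inequality}
We need the usual inequality \cite{Xu,CNX} for all of $\U$, and with absolute values.

\begin{lemma}\label{lm:scs}
Let $g\le g'$, $u_\mu\in\V_\mu$ and $v_\nu\in\V_\nu$. With sums over labels in $\U$,
\[
\sum_{g_\mu=g}\sum_{g_\nu=g'}|A(u_\mu,v_\nu)|\lesssim2^{-(g'-g)/6}\Big(\sum_{g_\mu=g}\|u_\mu\|_A^2\Big)^{1/2}\Big(\sum_{g_\nu=g'}\|v_\nu\|_A^2\Big)^{1/2}.
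\]
\end{lemma}

\begin{proof}
Let $r=h_{g'}/h_g$ and $\tau\in\overline\T_g$. Since $a\nabla u_\mu$ is constant on $\tau$, the integral over $\tau$ vanishes unless $\supp v_\nu$ meets $\partial\tau$. This happens for $O(r^{-2})$ labels $\nu$. For each of them the integral is at most $Cr^{3/2}\|u_\mu\|_{A,\tau}\|v_\nu\|_{A,\tau}$ in modulus. The sum over $\nu$ is thus at most $Cr^{1/2}\|u_\mu\|_{A,\tau}(\sum_\nu\|v_\nu\|_{A,\tau}^2)^{1/2}$. Only $O(1)$ functions $u_\mu$ are nonzero on $\tau$. Sum over these and over $\tau$.
\end{proof}

\section{Multilevel Preconditioners}\label{sec:prec}

\subsection{BPX and V-cycle Preconditioners}
Let $P_\mu$ be the $A$-orthogonal projection onto $\V_\mu$. Given relaxation factors $s_\mu\in(0,1]$ for $\mu\in\I$, the preconditioned operator $T=BA$ is
\[
T=\sum_{\mu\in\I}s_\mu P_\mu\quad\text{(BPX)},\qquad
T=I-\mathcal E^*\mathcal E,\quad\mathcal E=\prod_{\mu\in\I}(I-s_\mu P_\mu)\quad\text{(V-cycle)}.
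\]
In $\mathcal E$ the one-dimensional spaces act first, in a fixed order of their vertices, and then $\V_N,\dots,\V_1,\V_0$. The \emph{standard} preconditioners have all $s_\mu=1$. They are those of \cite{CHXZ} with exact local solvers, and with Jacobi or Gauss--Seidel smoothing on the finest grid. A \emph{damped} preconditioner has $s_0=1$ and $s_\mu\in[s_*,1]$. The absolute constant $s_*>0$ is fixed in Lemma~\ref{lm:tune}, and it is $1/2$ for BPX. By \eqref{eq:fried}, the damped BPX smoothers satisfy the smoother assumption of \cite{CHXZ}.

We represent both methods on a product space, following \cite{Griebel,GO}. Let $\mathbf V=\prod_{\mu\in\U}\V_\mu$, with $\|\mathbf v\|^2=\sum\|v_\mu\|_A^2$, and put
\[
S\mathbf v=\sum_\mu v_\mu,\qquad S^*v=(P_\mu v)_\mu,\qquad G=S^*S .
\]
Extend the order of the sweep to a total order of $\U$, and let $G_<$ be the strictly lower triangular part of $G$. With our fixed order of the vertices, a single order of $\U$ serves for all sets $\I(\P)$. Lemma~\ref{lm:scs} gives $\|G\|+\|G_<\|\lesssim1$.

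Put $s_\mu=0$ outside $\I$, so that a vector $s\in[0,1]^\U$ encodes both the grid and the damping. The standard preconditioner corresponds to the indicator $s=1_\I$. Define
\[
D=\diag(s_\mu^{1/2}),\quad\widehat D=(2I-D^2)^{1/2},\quad M=I+DG_<D,
\]
\[
Z=D\ \text{ (BPX)},\qquad Z=\widehat DM^{-1}D\ \text{ (V-cycle)},\qquad H=ZGZ^* .
\]
Since $M+M^*=2I+D(G-I)D\ge I$, we have $\|M^{-1}\|\le2$.

\begin{lemma}\label{lm:rep}
The eigenvalues of $T$ are the nonzero eigenvalues of $H$, and
\begin{equation}\label{eq:form}
A(Tv,v)=\|ZS^*v\|^2\eqsim\sum_{\mu\in\I}s_\mu\|P_\mu v\|_A^2\qquad(v\in\V).
\end{equation}
For standard and damped preconditioners, $\lambda_{\max}\eqsim1$ and
\begin{equation}\label{eq:courant}
\lambda_j\eqsim\min_{\dim\mathcal W=j}\ \max_{0\ne v\in\mathcal W}\frac{\|v\|_A^2}{\tn v^2},
\end{equation}
where $\mathcal W$ runs over subspaces of $\V$.
\end{lemma}

\begin{proof}
The identity in \eqref{eq:form} is clear for BPX. For the V-cycle, let $v^\mu$ be the result of applying to $v$ the factors of $\mathcal E$ that precede $\mu$, and let $y_\mu=s_\mu^{1/2}P_\mu v^\mu$. Then $v^\mu=v-\sum_{\nu<\mu}s_\nu^{1/2}y_\nu$, so $M\mathbf y=DS^*v$. Step $\mu$ lowers the squared energy norm by $(2-s_\mu)\|y_\mu\|_A^2$. Summation gives the identity. The equivalence holds because $M^{\pm1}$ and $\widehat D^{\pm1}$ are bounded.

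The self-adjoint operator $SZ^*ZS^*$ has its range in $\V$ and agrees there with $T$. It has the same nonzero eigenvalues as $ZS^*SZ^*=H$. For standard BPX we have $1\le\lambda_{\max}\le\|G\|$ and the well-known identity $A(T^{-1}v,v)=\tn v^2$ \cite{GO}. This gives \eqref{eq:courant} with equality. The other cases follow from \eqref{eq:form}.
\end{proof}

\subsection{Upper Bounds}

\begin{theorem}\label{th:upper}
Consider a three-dimensional bisection grid with $N$ compatible bisections, width $w\le N$, and at most $L\ge1$ generations. The standard and damped BPX and V-cycle preconditioners satisfy
\[
\kappa_{m_0}\lesssim\log^2(2+w),\qquad k(\varepsilon)\lesssim\log(2+w)\,\big(m_0L+|\log\varepsilon|\big).
\]
Here the constants also depend on $C_P$.
\end{theorem}

\begin{proof}
The first bound follows from \eqref{eq:CP}, Theorem~\ref{th:stable} and \eqref{eq:courant}. By \eqref{eq:AL}, it remains to show $\log\kappa\lesssim L$. This is in \cite{CHXZ}, and the following crude argument shows that its constant is local. Split $v$ into its nodal interpolant on $\T_0$ and a remainder, and expand the remainder in the finest nodal basis. Each $K\in\T_0$ contains $O(2^L)$ vertices, and the oscillation of $v$ on $K$ is at most $C2^{L/2}|v|_{H^1(K)}$. Hence $\tn v^2\lesssim4^L\|v\|_A^2$.
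\end{proof}

\subsection{Changing the Grid}
Fix a point $z$, and define the weights
\[
\varrho_\mu=\min\{1,\ h_\mu+|x_\mu-z|\},\qquad\varrho_0=1,\qquad W=\diag(\varrho_\mu).
\]
For an operator $Y$ on $\mathbf V$ write $Y_{(\theta)}=W^\theta YW^{-\theta}$.

\begin{lemma}\label{lm:pert}
There is a constant $\theta_0\in(0,1/4]$ with the following property. Let $0\le\theta\le\theta_0$. Let $s,s'\in[0,1]^\U$ agree outside a set $\Delta$, and let $\chi$ be the coordinate projection onto $\Delta$. With primes marking the operators of $s'$,
\begin{align}
\|H_{(\theta)}-H\|&\lesssim\theta,\label{eq:p1}\\
\|(Z'-Z)\mathbf x\|&\lesssim\textstyle\sum_{r=1}^4\|\chi Y_r\mathbf x\|,\label{eq:p2}\\
\|W^\theta(H'-H)\mathbf x\|&\lesssim\big(\max_{\mu\in\Delta}\varrho_\mu^{\theta}\big)\|\mathbf x\|,\label{eq:p3}\\
\|(H'-H)\mathbf x\|&\lesssim\big(\max_{\mu\in\Delta}\varrho_\mu^{-\theta}\big)\|W^\theta\mathbf x\|.\label{eq:p4}
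\end{align}
The operators $Y_r$ do not depend on $s'$, and $\|Y_r\|\lesssim1$.
\end{lemma}

\begin{proof}
If the supports of $\V_\mu$ and $\V_\nu$ meet and $j=|g_\mu-g_\nu|$, then $(\varrho_\mu/\varrho_\nu)^{\pm1}\lesssim2^{j/3}$. For $|\theta|\le1/4$ this gives $|(\varrho_\mu/\varrho_\nu)^\theta-1|\lesssim|\theta|(1+j)2^{j/12}$. By Lemma~\ref{lm:scs},
\begin{equation}\label{eq:conj}
\|Y\|\lesssim1\quad\text{and}\quad\|Y_{(\theta)}-Y\|\lesssim|\theta|
\end{equation}
for $Y=G$, $G_<$ and $G_<^*$. Conjugation by $W^\theta$ fixes diagonal operators and respects products and inverses. So for $|\theta|\le\theta_0$, with $\theta_0$ small, \eqref{eq:conj} also holds for $M^{-1}$, its adjoint, and any product of boundedly many of these operators and bounded diagonal ones. This proves \eqref{eq:p1}.

For the V-cycle we have
\begin{align*}
Z'-Z&=(\widehat D'-\widehat D)M^{-1}D-\widehat D'M'^{-1}(M'-M)M^{-1}D+\widehat D'M'^{-1}(D'-D),\\
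M'-M&=(D'-D)G_<D+D'G_<(D'-D).
\end{align*}
The diagonal differences vanish outside $\Delta$. Hence $Z'-Z$ is a sum of four terms $\widetilde Y_r\chi Y_r$, whose outer factors satisfy \eqref{eq:conj} and in which $Y_r$ depends only on $s$. For BPX this is immediate. So \eqref{eq:p2} holds. Next,
\[
H'-H=(Z'-Z)GZ'^*+ZG(Z'-Z)^*
\]
is a sum of eight terms $\widetilde Y\chi Y$ whose outer factors satisfy \eqref{eq:conj}. The identities $W^\theta\widetilde Y\chi Y=\widetilde Y_{(\theta)}(W^\theta\chi)Y$ and $\widetilde Y\chi Y=\widetilde Y(\chi W^{-\theta})Y_{(\theta)}W^\theta$ give \eqref{eq:p3} and \eqref{eq:p4}.
\end{proof}

Fix one of the two methods, and let $\lambda_1(\P)$ be the smallest eigenvalue of its standard version on $\T(\P)$. The next lemma is a substitute for continuity of this eigenvalue with respect to the grid.

\begin{lemma}[Coarsening]\label{lm:coarsen}
There is a constant $\Lambda_0$ such that any set of $\Lambda\ge\Lambda_0$ leaves of $\P$ contains a leaf $p$ with
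\[
\lambda_1(\P\setminus\{p\})\le\lambda_1(\P)+C\Lambda^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $v$ be an eigenfunction for $\lambda_1(\P)$ with $\|v\|_A=1$. For a leaf $p$, let $v^p$ be the nodal interpolant of $v$ on $\T(\P\setminus\{p\})$, and let $Z^p$ be the operator $Z$ of that grid. The difference $v-v^p$ is the nodal function at $p$ times $v(p)-\frac12(v(p_l)+v(p_r))$. On each element $\tau$ bisected at $p$, the coefficient $a$ is constant, and scaling gives $|v-v^p|_{H^1(\tau)}\lesssim|v|_{H^1(\tau)}$. The patches of the leaves do not overlap, so $\sum_p\|v-v^p\|_A^2\lesssim1$.

By Lemma~\ref{lm:local}, a label lies in the symmetric difference of $\I(\P)$ and $\I(\P\setminus\{p\})$ for only $O(1)$ leaves $p$. Hence \eqref{eq:p2} gives $\sum_p\|(Z^p-Z)S^*v\|^2\lesssim1$. For one of the $\Lambda$ leaves, the terms of both sums are $O(1/\Lambda)$. For this leaf,
\[
\|Z^pS^*v^p\|\le\lambda_1(\P)^{1/2}+C\Lambda^{-1/2},\qquad\|v^p\|_A\ge1-C\Lambda^{-1/2}.
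\]
The claim follows from \eqref{eq:form} and $\lambda_1(\P)\lesssim1$.
\end{proof}

\section{Eigenvalue Distribution for an Example}\label{sec:ex}

\subsection{The Example}
Let $m\ge0$, $\Omega=(-4,8m+4)\times(-4,4)\times(0,4)$ and $\Gamma_D=\partial\Omega$. The cubes
\[
Q_0=(0,1)^3,\qquad Q_0'=(-1,0)^2\times(0,1)
\]
share the edge $E=\{(0,0)\}\times[0,1]$. For $1\le j\le m$, the cubes
\[
Q_j=y_j+(0,1)^3,\qquad Q_j'=y_j-(0,1)^3,\qquad y_j=(8j,0,1),
\]
share the vertex $y_j$. Let $a=1$ on all these cubes, and $a=\eta\in(0,1]$ elsewhere. The floating subdomains are $Q_1,\dots,Q_m$, so $m_0=m$. Edge and vertex contacts are the known obstructions to robustness \cite{Oswald}, and the test functions in Section~\ref{sec:test} are local versions of the familiar ones.

Let $\T_0$ be the Kuhn triangulation, with six tetrahedra in each unit cube, and use the bisection rule of \cite{Stevenson}. The assumptions of Section~\ref{sec:grids} hold with constants independent of $m$.

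Write $\bar v_j=\int_{Q_j}v$. The domain has height $4$, so $\eta\|v\|_{L^2(\Omega)}^2\lesssim\eta|v|_{H^1(\Omega)}^2\le\|v\|_A^2$. With the Poincar\'e and Friedrichs inequalities on the cubes, this gives
\begin{equation}\label{eq:poinc}
\|v\|_{1,a}^2\lesssim\|v\|_A^2+\sum_{j=1}^m\bar v_j^2 .
\end{equation}
In particular, $C_P$ is absolute. Let $h(y_j)$ be the mesh size at $y_j$. For $v\in\V$, an inverse inequality bounds $|v(y_j)-\bar v_j|$ by $Ch(y_j)^{-1/2}\|v-\bar v_j\|_{L^6(Q_j)}$, and $|v(y_j)|$ by $Ch(y_j)^{-1/2}\|v\|_{L^6(Q_j')}$. By Sobolev's inequality,
\begin{equation}\label{eq:mean}
\bar v_j^2\lesssim h(y_j)^{-1}|v|^2_{H^1(Q_j\cup Q_j')}.
\end{equation}
If $\P\subset\P(E,L)$, then $h(y_j)\eqsim1$ for all $j$. So Theorem~\ref{th:stable} and \eqref{eq:courant} give
\begin{equation}\label{eq:gap}
\lambda_1(\P)\gtrsim\log^{-2}(2+w(\P))\qquad\text{for admissible }\P\subset\P(E,L).
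\end{equation}

\subsection{Small Eigenvalues}\label{sec:test}
Let $\iota_0$ be the half-turn about $E$, and $r_0=\dist(\cdot,E)$. For $j\ge1$, let $\iota_j$ be the reflection in the point $y_j$, and $r_j=|\cdot-y_j|$. Each $\iota_j$ maps $Q_j$ onto $Q_j'$.

\begin{lemma}\label{lm:hardy}
On every bisection grid,
\[
\sum_{j=0}^m\int_{Q_j}\frac{|v-v\circ\iota_j|^2}{r_j^2}\lesssim\tn v^2\qquad(v\in\V).
\]
\end{lemma}

\begin{proof}
Let $v=\sum v_\mu$ be any decomposition, and fix $j$. Put
\[
v^g=\sum_{g_\mu=g}v_\mu,\qquad f^g=\frac{v^g-v^g\circ\iota_j}{r_j},\qquad b_g^2=\sum_{g_\mu=g}|v_\mu|^2_{H^1(Q_j\cup Q_j')}.
\]
On $Q_j\cup Q_j'$, bounded overlap gives $|v^g|_{H^1}\lesssim b_g$. With \eqref{eq:fried} it gives $\|v^g\|_{L^2}\lesssim h_gb_g$ for $g\ge1$. Split $Q_j$ into the shells $\Sigma_i=\{2h_{i+1}<r_j\le2h_i\}$, $i\ge0$. For $g>i$ we get $\|f^g\|_{L^2(\Sigma_i)}\lesssim(h_g/h_i)b_g$.

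Let $g\le i$ and $x\in\Sigma_i$. Join $x$ and $\iota_jx$ by segments to the nearest point of the contact set. This bounds $|f^g(x)|$ by twice the largest value of $|\nabla v^g|$ on those elements of $\overline\T_g$ in the two cubes that are within $Ch_g$ of $x$. The shell fills a fraction $O((h_i/h_g)^2)$ of any element of $\overline\T_g$. So $\|f^g\|_{L^2(\Sigma_i)}\lesssim(h_i/h_g)b_g$. Young's inequality now bounds the $j$th integral by $C\sum_gb_g^2$. Sum over $j$ and minimize over the decompositions.
\end{proof}

We first locate the $m$ smallest eigenvalues.

\begin{lemma}\label{lm:outliers}
Let $L\ge1$, $\eta\le h_L$ and $L\ge L_1\ge\cdots\ge L_m\ge0$. Let $\P'\subset\P(E,L)$ be admissible, and put
\begin{equation}\label{eq:union}
\P=\P'\cup\bigcup_{j=1}^m\P(\{y_j\},L_j).
\end{equation}
Then the standard and damped preconditioners on $\T(\P)$ satisfy
\[
h_{L_j}\log^{-2}(2+\#\P)\lesssim\lambda_j\lesssim h_{L_j}\qquad(1\le j\le m).
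\]
\end{lemma}

\begin{proof}
We have $h(y_j)\eqsim h_{L_j}$. If $\bar v_i=0$ for $i<j$, then \eqref{eq:poinc} and \eqref{eq:mean} give $\|v\|_{1,a}^2\lesssim h_{L_j}^{-1}\|v\|_A^2$. The lower bound follows from Theorem~\ref{th:stable} and \eqref{eq:courant}.

For the upper bound, let $v_i$ be the nodal interpolant of
\[
u_i=\Big(1-\frac{\dist(\cdot,Q_i)}{\min\{1,r_i\}}\Big)_+,\qquad u_i(y_i):=0 .
\]
It is supported in $y_i+[-1,2]^3$ and vanishes on $Q_i'$. On $Q_i$ it equals one minus the nodal function at $y_i$. We have $0\le u_i\le1$ and $|\nabla u_i|\lesssim1/r_i$. On an element not containing $y_i$, the values of $r_i$ are comparable, by \eqref{eq:grading}. Hence $|\nabla v_i|\lesssim1/r_i$ everywhere, and $\|v_i\|_A^2\lesssim h_{L_i}+\eta\lesssim h_{L_i}$. The supports are disjoint. So $v=\sum_{i\le j}t_iv_i$ satisfies $\|v\|_A^2\lesssim h_{L_j}\sum t_i^2$, while $\tn v^2\gtrsim\sum t_i^2$ by Lemma~\ref{lm:hardy}. Now use \eqref{eq:courant}.
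\end{proof}

Next we refine along the edge. From now on $n\ge n_0$, where $n_0$ is a large absolute constant, and $L\ge3n$. For a point $z$ in the middle half of $E$, let $J_z\subset E$ be the segment of length $h_{2n}$ centred at $z$. Put
\[
\P_z^0=\P(J_z,2n),\qquad\P_z^1=\P(J_z,3n).
\]
Directly from the definitions,
\begin{equation}\label{eq:window}
w(\P_z^0)\lesssim1,\qquad\#\P_z^1\lesssim h_n^{-1},\qquad h_q+|q-z|\lesssim h_{2n}\quad(q\in\P_z^1\setminus\P_z^0).
\end{equation}

\begin{lemma}\label{lm:window}
There is a constant $C_1$ such that $\lambda_1(\P_z^1)\le C_1n^{-2}$ whenever $\eta\le n^{-2}$.
\end{lemma}

\begin{proof}
Use cylindrical coordinates $(r,\vartheta,x_3)$ about $E$, and let
\[
u=\psi_1(\vartheta)\,\psi_2(x_3)\,\Big(\min\Big\{\log\frac r{h_{3n}},\ \log\frac{h_{2n}}r\Big\}\Big)_+ .
\]
Here $\psi_1$ is a fixed Lipschitz function equal to $1$ on the quadrant of $Q_0$ and to $0$ on that of $Q_0'$, and $\psi_2$ is the tent function of height one on $J_z$. Then $|\nabla u|\lesssim1/r$ in $Q_0$, and $|\nabla u|\lesssim n/r$ everywhere. Let $v$ be the nodal interpolant of $u$ on $\T(\P_z^1)$. It vanishes on $Q_0'$.

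Suppose that $\tau$ meets $\supp u$, and let $r_\tau\ge h_{3n}$ be the least value of $r$ on the intersection. By \eqref{eq:grading}, $h_\tau\lesssim r_\tau$. Hence $r+h_{3n}\lesssim r_\tau$ on $\tau$, and $\tau\subset B(z,Ch_{2n})$. If $\tau\subset\overline Q_0$, then $|\nabla v|\lesssim1/r_\tau$ and $|v-u|\lesssim1$ on $\tau$. Otherwise $|\nabla v|\lesssim n/r_\tau$. Therefore
\[
\|v\|_A^2\lesssim(1+\eta n^2)\int_{B(z,Ch_{2n})}(r+h_{3n})^{-2}\lesssim nh_{2n}.
\]
Consider the part of $Q_0$ where $\psi_2\ge1/2$ and $\log r$ is in the middle third of $[\log h_{3n},\log h_{2n}]$. There $v\gtrsim n$, and the integral of $r^{-2}$ over this part is $\eqsim nh_{2n}$. Lemma~\ref{lm:hardy} gives $\tn v^2\gtrsim n^3h_{2n}$, and \eqref{eq:courant} finishes the proof.
\end{proof}

\subsection{Prescribing One Eigenvalue}

\begin{lemma}\label{lm:tune}
There are constants $c_1,c_2,s_*>0$ such that the following holds for $\eta\le n^{-2}$.
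\begin{enumerate}
\item[(a)] If $0<\xi\le1/4$ and $C_1n^{-2}\le t\le c_1|\log\xi|^{-2}$, then some admissible $\P$ with $\P_z^0\subset\P\subset\P_z^1$ satisfies $t-\xi/4\le\lambda_1(\P)\le t$.
\item[(b)] If $C_1n^{-2}\le t\le c_2$, then for some admissible $\P$ between $\P_z^0$ and $\P_z^1$ and some $\sigma\in[s_*,1]$, the operator $T$ with $s=\sigma1_{\I(\P)}$ has smallest eigenvalue $t$. For BPX one may take $s_*=1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the admissible sets between $\P_z^0$ and $\P_z^1$ with $\lambda_1(\P)\le t$, choose one that is minimal for inclusion. Such sets exist by Lemma~\ref{lm:window}. Let $\Lambda$ be the number of its leaves outside $\P_z^0$. By \eqref{eq:leaves}, \eqref{eq:window} and \eqref{eq:gap},
\[
c_1|\log\xi|^{-2}\ge\lambda_1(\P)\gtrsim\log^{-2}(2+\Lambda).
\]
For small $c_1$, this forces $\Lambda\ge\Lambda_0$ and $C\Lambda^{-1/2}\le\xi/4$, with $C$ from Lemma~\ref{lm:coarsen}. That lemma and minimality give a leaf $p\notin\P_z^0$ with
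\[
t<\lambda_1(\P\setminus\{p\})\le\lambda_1(\P)+\xi/4 .
\]

(b) For small $c_2$ we may apply (a) with the target $2t$ and $\xi=t$. This gives $t\le\lambda_1(\P)\le2t$. The smallest eigenvalue for $s=\sigma1_{\I(\P)}$ is continuous in $\sigma\in(0,1]$. By \eqref{eq:form} it is at most $C\sigma\lambda_1(\P)$, where $C\ge1$, and $C=1$ for BPX. Take $s_*=1/(2C)$ and use the intermediate value theorem.
\end{proof}

Such an eigenvalue survives arbitrary changes of the grid away from $z$. The proof adapts the conjugation argument of Combes and Thomas \cite{CT}. An extra step is needed because the eigenvalue is close to zero, which is itself an eigenvalue of $H$.

\begin{lemma}[Localization]\label{lm:loc}
There are constants $c_3>0$ and $\theta\in(0,1/4]$ with the following property. Let $\P_z^0\subset\P\subset\P_z^1$ be admissible, let $s=\sigma1_{\I(\P)}$ with $\sigma\in[s_*,1]$, and let $\lambda\in(0,c_3]$ be an eigenvalue of $H$. If $s'\in[0,1]^\U$ agrees with $s$ on all labels with $\varrho_\mu<\rho$, then $H'$ has an eigenvalue $\lambda'$ with
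\[
|\lambda'-\lambda|\lesssim\lambda^{-1}(h_{2n}/\rho)^\theta .
\]
\end{lemma}

\begin{proof}
Let $H^0$ belong to $\sigma1_{\I(\P_z^0)}$. By \eqref{eq:gap}, \eqref{eq:window} and Lemma~\ref{lm:rep}, it has no eigenvalue in $(0,4c_3)$ for a suitable $c_3$. Thus $\|(H^0-\zeta)^{-1}\|\le1/(2c_3)$ on the complex circle $|\zeta|=2c_3$. By \eqref{eq:p1} we can fix $\theta\in(0,\theta_0]$ with $\|H^0_{(\theta)}-H^0\|\le c_3$. A Neumann series then gives $\|\zeta(H^0_{(\theta)}-\zeta)^{-1}\|\le2$ on the circle.

The operator $H^0_{(\theta)}$ is similar to the self-adjoint operator $H^0$. So inside the circle its resolvent has at most a simple pole at zero, and $\zeta(H^0_{(\theta)}-\zeta)^{-1}$ is holomorphic there. The maximum principle gives
\[
\|(H^0_{(\theta)}-\lambda)^{-1}\|\le2/\lambda .
\]

Let $H\mathbf x=\lambda\mathbf x$ with $\|\mathbf x\|=1$. Then $(H^0_{(\theta)}-\lambda)W^\theta\mathbf x=W^\theta(H^0-H)\mathbf x$. By Lemma~\ref{lm:local} and \eqref{eq:window}, the sets $\I(\P)$ and $\I(\P_z^0)$ differ only in labels with $\varrho_\mu\lesssim h_{2n}$. Hence \eqref{eq:p3} gives $\|W^\theta\mathbf x\|\lesssim\lambda^{-1}h_{2n}^\theta$. By \eqref{eq:p4},
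\[
\|(H'-\lambda)\mathbf x\|=\|(H'-H)\mathbf x\|\lesssim\lambda^{-1}(h_{2n}/\rho)^\theta .
\]
Since $H'$ is self-adjoint, the claim follows.
\end{proof}

\subsection{Filling an Interval}

\begin{theorem}\label{th:dense}
There are absolute constants $c_0,\gamma>0$ such that the following holds for each of the two methods. Let $n\ge n_0$, $L\ge3n$, $\eta\le n^{-2}$ and $2^{-\gamma n}\le\xi\le1/4$. Put
\[
\alpha=C_1n^{-2},\qquad
\beta=\begin{cases}c_0|\log\xi|^{-2}&\text{in the standard case},\\ c_0&\text{in the damped case}.\end{cases}
\]
In each case there is an admissible $\P'\subset\P(E,3n)$ with $\#\P'\lesssim2^{2n/3}$ and the following property. On every grid of the form \eqref{eq:union} with $L_j\le L$, the standard preconditioner, or a suitable damped one respectively, has an eigenvalue within $\xi$ of every point of $[\alpha,\beta]$.
\end{theorem}

\begin{proof}
Let $c_0=\min\{c_1,c_2,c_3,1/2\}$ and $\gamma=\theta/6$. We may assume $\alpha\le\beta$. Choose at most $1/\xi$ points $t_i\in[\alpha,\beta]$ so that every point of the interval is within $\xi/2$ of one of them. Since $1/\xi\le h_n^{-1}/2$, we can choose equally many points $z_i$ in the middle half of $E$, at mutual distances at least $h_n$.

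Lemma~\ref{lm:tune} gives sets $\P_i$ between $\P_{z_i}^0$ and $\P_{z_i}^1$, and factors $\sigma_i$, with $\sigma_i=1$ in the standard case. The smallest eigenvalue $\lambda^{(i)}$ of $T$ for $s=\sigma_i1_{\I(\P_i)}$ lies in $[t_i-\xi/4,t_i]$. By \eqref{eq:gap} and \eqref{eq:window}, also $\lambda^{(i)}\gtrsim n^{-2}$. Put $\P'=\bigcup_i\P_i$. Then $\#\P'\lesssim h_n^{-2}=2^{2n/3}$.

Let $\P$ be as in \eqref{eq:union}. A vertex $q\in\P\setminus\P_i$ is within $C_*h_q+h_{2n}$ of another centre $z_{i'}$ or of some $y_j$. Hence $h_q+|q-z_i|\gtrsim h_n$. By Lemma~\ref{lm:local}, there is a constant $c\in(0,1/2]$ such that $\I(\P)$ and $\I(\P_i)$ agree on
\[
\U_i=\{\mu\ne0:\ h_\mu+|x_\mu-z_i|<ch_n\}.
\]
The sets $\U_i$ are disjoint. Put $s'_\mu=\sigma_i$ on $\I(\P)\cap\U_i$, put $s'_\mu=1$ on the rest of $\I(\P)$, and put $s'_\mu=0$ elsewhere. This defines the standard preconditioner on $\T(\P)$ in the first case, and a damped one in the second.

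Apply Lemma~\ref{lm:loc} with $z=z_i$ and $\rho=ch_n$. It shows that $H'$ has an eigenvalue within $Cn^22^{-2\gamma n}$ of $\lambda^{(i)}$. For $n\ge n_0$, this distance is less than both $\xi/4$ and $\lambda^{(i)}$. So the eigenvalue is nonzero and is within $\xi/2$ of $t_i$. By Lemma~\ref{lm:rep} it is an eigenvalue of the preconditioned operator.
\end{proof}

\section{Lower Bounds for the Number of Iterations}\label{sec:main}

\begin{theorem}\label{th:main}
There are absolute constants $\gamma_0>0$ and $n_0$, and numbers $L_0(m)$, such that the following holds for both BPX and the V-cycle. Consider the example of Section~\ref{sec:ex} with $m\ge0$ floating subdomains. Let
\[
n\ge n_0,\qquad L\ge\max\{3n,L_0(m)\},\qquad0<\eta\le2^{-L/3},\qquad0<\varepsilon\le1/2,
\]
with $n$ and $L$ integers, and suppose that
\[
X:=n\,\big(mL+|\log\varepsilon|\big)\le2^{\gamma_0n}.
\]
Among the bisection grids with at most $2^n$ compatible bisections and at most $L$ generations:
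\begin{enumerate}
\item[(i)] every grid has $k(\varepsilon)\lesssim X$, for the standard and for all damped preconditioners;
\item[(ii)] some grid has $k(\varepsilon)\gtrsim X/\log X$ for the standard preconditioner;
\item[(iii)] some grid has $k(\varepsilon)\gtrsim X$ for some damped preconditioner.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{th:upper} together with \eqref{eq:poinc}.

For (ii) and (iii), note that $X\ge n_0\log2$ is large, and put $\xi=X^{-3}$. If $\gamma_0\le\gamma/3$, Theorem~\ref{th:dense} applies and gives $\alpha$, $\beta$ and $\P'$. We have $\sqrt\beta\eqsim1/\log X$ in the standard case and $\sqrt\beta\eqsim1$ in the damped case. So in both cases we must prove that $k=k(\varepsilon)$ satisfies
\begin{equation}\label{eq:goal}
k\gtrsim\sqrt\beta\,X .
\end{equation}
Since $|\log\xi|\le3\gamma_0n$, a small $\gamma_0$ ensures $\beta\ge4\alpha$. Take the grid \eqref{eq:union} with
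\[
L_j=L-(j-1)\lfloor L/(2m)\rfloor\in[L/2,L]\qquad(1\le j\le m).
\]
It has at most $L$ generations and at most $C(2^{2n/3}+mL)\le2^n$ bisections. If $k>X$, then \eqref{eq:goal} holds. So assume $k\le X$. Then $\xi\le\beta/(24k^2)$ because $X$ is large, and Lemma~\ref{lm:poly} applies.

If $|\log\varepsilon|\ge mL$, the first part of that lemma gives $k\gtrsim n\sqrt\beta\,|\log\varepsilon|$, which is \eqref{eq:goal}.

Otherwise $m\ge1$ and $k\le X\le mL^2$. By Lemma~\ref{lm:outliers},
\[
\frac{\lambda_{j+1}}{\lambda_j}\gtrsim\frac{2^{L/(6m)}}{L^2}\quad(j<m),\qquad
\frac{\alpha}{4k\lambda_m}\gtrsim\frac{2^{L/6}}{mL^4}.
\]
For $L\ge L_0(m)$, the first ratio is at least $4mL^2\ge4k$, and the second is at least $2^{L/12}$. The second part of Lemma~\ref{lm:poly} gives $k\gtrsim n\sqrt\beta\,mL$, which is again \eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor:half}
In the example, let $m\ge1$, let $L$ be sufficiently large in terms of $m$, and let $\eta\le2^{-L/3}$. For each of the two standard preconditioners, there is a bisection grid with $L$ generations on which
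\[
\kappa_m\lesssim L^2\qquad\text{and}\qquad\frac{mL^2}{\log L}\lesssim k(1/2)\lesssim mL^2 .
\]
For a suitable grid and damped preconditioner, $k(1/2)\eqsim mL^2$.
\end{corollary}

\begin{proof}
Take $n=\lfloor L/3\rfloor$ and $\varepsilon=1/2$ in Theorem~\ref{th:main}, and use Theorem~\ref{th:upper}.
\end{proof}

\begin{remark}
The convergence theorems of \cite{CHXZ} have the form
\[
\|e_k\|_A\le\mathcal K\,(1-c/L)^{k-m_0}\|e_0\|_A,\qquad\log\mathcal K\lesssim m_0L .
\]
By Corollary~\ref{cor:half}, any estimate of this form that holds for all jumps and all bisection grids must have $\log\mathcal K\gtrsim m_0L/\log L$ in the example, for large $L$. If it covers all BPX smoothers admitted there, it must have $\log\mathcal K\gtrsim m_0L$. In particular, the prefactor cannot be replaced by a power of $L$.
\end{remark}

\begin{remark}
For small tolerances, slow convergence is not confined to special initial errors. Let $d=\dim\V$, and draw $e_0$ uniformly from the unit sphere of the energy norm. With probability $1-O(d^{-1/2})$, all its coordinates in an orthonormal eigenbasis have modulus at least $d^{-2}$. By \eqref{eq:minmax}, reducing such an error by the factor $\varepsilon d^{-2}$ takes at least $k(\varepsilon)$ steps. For $m\ge1$, this change of tolerance alters $X$ only by a constant factor.
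\end{remark}

\section{Conclusion}

On three-dimensional bisection grids, the effective condition number of the local BPX and V-cycle preconditioners is $O(\log^2N)$, whatever the depth of the refinement. In the parameter range of Theorem~\ref{th:main}, the resulting count $X=(m_0L+|\log\varepsilon|)\log N$ has the exact worst-case order for preconditioners with bounded damping. So each floating subdomain can delay PCG by order $L\log N$ steps. For exact local solvers, our upper and lower bounds differ by the factor $\log X$, which is of order $\log|\log h_{\min}|$ for fixed $m_0$ and $\varepsilon$. We have not closed this gap. The grids are built for the given jump, tolerance and method, and we make no claim about uniform grids or about the grids produced by a particular error indicator.

\end{document}
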